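\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bv}{\mathbf v}
\DeclareMathOperator{\vol}{vol}

\title{Optimality of Social Bubbles under Exact Epidemic Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which contacts a planner should preserve during a susceptible/infected epidemic. We use the model of Bouveret and Mandel (2020), with identical agents, logarithmic utility and independent initial infections, but replace its mean-field approximation by the exact Markov chain. First, we prove that disjoint cliques of size $n$, or social bubbles, are the unique minimisers of the total loss among all networks with link weights at most one and average degree $n-1$. This holds when links are weak and the epidemic is still in its early phase at the horizon, under a condition that does not involve the size of the population. Second, for large $n$ and an initial infection probability at most $1/n$, we locate the horizon at which bubbles cease to be optimal. At time $\tau\log n/(n-1)$ they are exactly optimal if $\tau<1$. If $\tau>1$, the least loss in a large population is asymptotically $1-1/\tau$ times theirs, and is approached by smaller bubbles together with one large clique.
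\end{abstract}

\section{Introduction}

A society that must reduce its contacts during an epidemic has to decide which ones to keep. It can weaken all relationships in the same proportion. It can split into small closed groups, as under the social bubble policies of the COVID-19 pandemic. It can also treat its members unequally, leaving many contacts to some and few to others.

Bouveret and Mandel (2020) give a normative framework for this choice. A susceptible/infected (SI) epidemic spreads on a weighted network, links can be weakened at a linear cost, and each agent values the logarithm of its probability of being healthy at a given date. Because the epidemic is a Markov chain with $2^N$ states, they work with a deterministic approximation, and they find support for a uniform reduction of interactions. Such approximations ignore correlations between neighbours, which are the very reason why bubbles work. In this paper we study the planner's problem for the Markov chain itself.

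We consider identical agents, each initially infected with probability $\alpha$, independently of the others. We choose units in which a link has weight at most one, and we write $t$ for the horizon. A partition into bubbles of size $n$ leaves $n-1$ contacts to each agent. We compare it with every weighted network that preserves as much contact \emph{in total}, with no restriction on degrees or on the size of the population.

Our first result is that bubbles are strictly better than all these networks whenever
\[
(\alpha+t)\,e^{L}(1+L)^4\le c_0,\qquad L:=(n-1)t,
\]
where $c_0$ is an absolute constant. Under this condition, and when the initial network can be split into such bubbles, they are the only Social Optima for an interval of distancing costs.

Our second result describes what happens at longer horizons, for large $n$ and $\alpha\le1/n$. Write $L=\tau\log n$. If $\tau<1$, the condition above holds. If $\tau>1$, equal treatment is no longer efficient in a large population. The planner can multiply the loss by $1-1/\tau$, asymptotically, by shrinking the bubbles and moving the remaining contacts into one clique that holds a vanishing share of the agents. We prove that no network does better to leading order. Unions of cliques therefore solve the problem on both sides of the threshold, exactly below it and asymptotically above it.

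Section \ref{se lit} discusses earlier work and Section \ref{se model} sets out the model. Section \ref{se opt} states the optimality of bubbles, Section \ref{se long} treats long horizons, and Section \ref{se conc} concludes. The proofs are in the appendix.

\section{Related literature}\label{se lit}

Bouveret and Mandel (2020) rely on the $N$-intertwined equations of Van Mieghem et al.\ (2009) and on the closed-form bound of Lee et al.\ (2019). They state that a uniform policy is $\varepsilon$-optimal for that bound, at long horizons and for suitable costs. Other studies optimise a degree distribution with a given mean, within a class of random graphs (Britton and Trapman, 2012) or a mean-field model (Pan et al., 2021). Babay et al.\ (2022) give bicriteria approximation algorithms for link removal in a stochastic model, under assumptions on the transmission probabilities or on the graph.

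The evidence for bubbles comes mostly from comparisons of particular strategies, by simulation or with generating functions (Block et al., 2020; Valdez and Peressutti, 2026). Stegehuis and Peron (2021) find that cliques have little effect on percolation at large average degree. This points to a difficulty of our problem: the benefit of clustering is small, so an irregular network has to be evaluated very precisely before it can be ruled out.

The closest extremal result for an exact spreading process that we know of is due to Fibich and Levin (2023). For the Bass model they give bounds valid on every network in terms of the total weight entering each node, with disjoint pairs attaining the lower bound. In economics, Blume et al.\ (2013) obtain asymptotically tight welfare bounds under contagion by percolation. Cliques also arise as optimal or stable structures in models of community enforcement, risk sharing and default (Ali and Miller, 2013; Cabrales et al., 2017; Erol and Vohra, 2022). We have not found an earlier determination of the optimal network for the SI chain when only the total weight and the capacity of a link are prescribed.

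For the linearised dynamics, regular networks are optimal by the inequality of Blakley and Roy (1965). Our first theorem is a counterpart for the stochastic process, with the extremal graphs of Tur\'an's theorem in its complementary form. The proof uses three known devices: the graphical representation of Harris (1978), the moment duality between particle counts and diffusions that is familiar in population genetics (Ethier and Kurtz, 1986), and the interpolation argument behind the inequality of Janson (1990).

\section{The model}\label{se model}

\subsection{Notations}

A \emph{network} on $\mathcal N=\{1,\dots,N\}$ is a symmetric matrix $B=(b_{uw})$ with zero diagonal and entries in $[0,1]$. The degree of $u$ is $d_u(B):=\sum_wb_{uw}$. We put $\vol(B):=\sum_ud_u(B)$, so the average degree is $\vol(B)/N$. We write $\one$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm and the associated operator norm. Inequalities between vectors or matrices are entrywise, as are absolute values and squares of vectors. For a vector $F$ and $S\subseteq\mathcal N$, we let $F[S]:=\sum_{u\in S}F_u$. The letter $C$ denotes an absolute constant whose value may change from line to line.

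\subsection{Epidemic dynamics}

The initial contacts are given by a symmetric matrix $A$ with zero diagonal and entries in $[0,a]$. A policy is a symmetric matrix $D$ with $0\le D\le A$. An infected agent $u$ then infects $w$ at rate $\beta(A-D)_{uw}$, infection is permanent, and the horizon is $\bar t$. We set
\[
B:=(A-D)/a,\qquad t:=\beta a\bar t,
\]
so that, after a change of time, the rates are $b_{uw}$ and the horizon is $t>0$. Agents are initially infected independently with probability $\alpha\in(0,1)$. Let $x_i(B)$ be the exact probability that $i$ is infected at time $t$. The individual and total losses are
\[
y_i(B):=-\log(1-x_i(B)),\qquad Y(B):=\sum_{i\in\mathcal N}y_i(B).
\]
An isolated agent has loss $y_0:=-\log(1-\alpha)$.

Let $(S_s)_{s\ge0}$ be the Markov chain on subsets of $\mathcal N$ that adds $w\notin S$ to $S$ at rate $\sum_{u\in S}b_{uw}$. We write $\E_i$ for the expectation when $S_0=\{i\}$.

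\begin{lem}\label{le dual}
One has $1-x_i(B)=\E_i(1-\alpha)^{|S_t|}$, and hence $y_i(B)\le y_0\E_i|S_t|$. If all degrees are at most $\Delta$, then $y_i(B)\le y_0e^{\Delta t}$. Moreover, $y_i$ is non-decreasing and concave in the weight of each single link.
\end{lem}

\subsection{Social Optimum}

Each agent has utility $-\delta y_i(B)$ and the policy costs $\rho\one^\top D\one$, where $\delta,\rho>0$. Let $p:=\rho a/\delta$ be the normalised cost of distancing. Maximising total utility net of cost amounts to the following.

\begin{dfn}[Social Optimum]
A Social Optimum is a network that minimises $Y(B)-p\vol(B)$ subject to $B\le A/a$.
\end{dfn}

\begin{dfn}[Bubbles]
An $n$-bubble network is a disjoint union of cliques of size $n$ with all weights equal to one. We write $f(n)$ for the loss of one of its agents.
\end{dfn}

\begin{rem}\label{re mf}
In the $N$-intertwined model, $\dot x_u=(1-x_u)\sum_wb_{uw}x_w$, so that
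\[
\frac{d}{ds}\sum_u\log\frac{x_u}{1-x_u}=\sum_{u,w}b_{uw}\frac{x_w}{x_u}\ge\vol(B),
\]
with equality for regular networks. The loss is an increasing convex function of the log-odds. In that model, therefore, all regular networks of a given volume have the same loss and are optimal at every horizon. We shall see that both conclusions fail for the exact dynamics.
\end{rem}

\section{Social efficiency of bubbles}\label{se opt}

Fix an integer $n\ge2$ and put $d:=n-1$ and $L:=dt$. The factor $e^L$ is the growth of the linearised epidemic when every agent has $d$ contacts.

\begin{assump}\label{as}
One has $(\alpha+t)e^L(1+L)^4\le c_0$, where $c_0>0$ is a sufficiently small absolute constant.
\end{assump}

Up to powers of $1+L$, this requires that the final prevalence be small and that one case reach a small part of its bubble. For fixed $n$ it holds as soon as $\alpha$ and $t$ are small. It also allows $L$ to tend to infinity with $n$.

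\subsection{A given amount of contact}

\begin{theo}\label{th main}
There is an absolute constant $c>0$ with the following property. Under Assumption \ref{as}, there exists $\lambda=\lambda(n,\alpha,t)>0$, with
\[
\Big|\frac{\lambda}{\alpha te^L}-1\Big|\le C(\alpha+t)e^L,
\]
such that for every $N$ and every network $B$ on $N$ agents,
\begin{equation}\label{eq main}
Y(B)\ge Nf(n)+\lambda\sum_{u}\eta_u+\gamma\sum_u\min\Big(\eta_u^2,\frac{|\eta_u|}{t}\Big),
\end{equation}
where $\eta_u:=d_u(B)-d$ and $\gamma:=c\,\alpha t^2e^L/(1+L)$. If $B$ has average degree at least $n-1$, then $Y(B)\ge Nf(n)$, with equality if and only if $B$ is an $n$-bubble network.
\end{theo}

If \emph{every} degree is at least $n-1$, the inequality $Y(B)\ge Nf(n)$ is elementary, because a set of $k$ agents then grows at rate at least $k(n-k)$, its rate in a bubble. The content of Theorem \ref{th main} is that nothing is gained by redistributing contacts between agents. Section \ref{se long} shows that this can fail at longer horizons.

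\begin{rem}
The proof gives $f(n)\ge\alpha e^L(1-2(\alpha+t)e^L)$. By Lemma \ref{le dual}, under Assumption \ref{as} every $d$-regular network is thus within a factor $1+C(\alpha+t)e^L$ of the least loss. In the early phase, equalising contacts secures most of the benefit, in line with the conclusion of Bouveret and Mandel (2020). Closing the groups secures all that remains.
\end{rem}

\subsection{A given cost of distancing}

\begin{theo}\label{th price}
Suppose that Assumption \ref{as} holds and that some $n$-bubble network satisfies $B\le A/a$.
\begin{enumerate}
\item[(1)] If $|p-\lambda|<\gamma$, the Social Optima are exactly the $n$-bubble networks with $B\le A/a$.
\item[(2)] If $f(n)-f(n-1)\le p\le f(n+1)-f(n)$, these networks miss the minimum of $Y-p\vol$ by at most $C(1+L)t^2\,Nf(n)$.
\end{enumerate}
\end{theo}

The hypothesis on $A$ holds for the complete network with weights $a$ whenever $n$ divides $N$. Part (2) covers every cost at which $n$ is the best size for a bubble.

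\begin{rem}
Take $n=3$ and fix $\alpha,t,p$ as in part (1). Let $A/a$ be the adjacency matrix of a graph. A Social Optimum is then a partition into triangles if and only if the graph has such a partition, and deciding this is NP-complete (Garey and Johnson, 1979). Computing a Social Optimum on a general network is therefore NP-hard, even with identical agents and fixed parameters.
\end{rem}

\section{Long horizons}\label{se long}

Once an outbreak fills its bubble, one more member raises each agent's loss by about $y_0$, whatever the size of the bubble. Large cliques then become a competitive way to preserve contacts. The next bound limits what can be gained by this or any other means. It puts no upper limit on the horizon.

\begin{theo}\label{th univ}
Suppose that $y_0\le t/4$. For every network $B$ with average degree $\bar d$ and every $M>0$,
\[
\frac{Y(B)}{N}\ge y_0\,\frac{t\bar d-\log M-2}{t+1/M}.
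\]
\end{theo}

Let $f^*(n)$ be the infimum of $Y(B)/N$ over all $N$ and all networks with average degree at least $n-1$.

\begin{theo}\label{th phase}
Fix $\tau>0$, let $t=\tau\log n/(n-1)$, and let $n\to\infty$. The following holds uniformly in $\alpha\in(0,1/n]$.
\begin{enumerate}
\item[(1)] If $\tau<1$, then $f(n)\sim\alpha n^\tau$. For all large $n$ one has $f^*(n)=f(n)$, and only $n$-bubble networks attain this value.
\item[(2)] If $\tau>1$, then
\[
f(n)\sim\alpha n\qquad\text{and}\qquad f^*(n)\sim\Big(1-\frac1\tau\Big)\alpha n.
\]
The latter value is approached by bubbles of size $(1+o(1))n/\tau$ together with a single clique, whose share of the population vanishes as $N\to\infty$.
\end{enumerate}
\end{theo}

The threshold $\log n/n$ is the typical time for an infection to travel between two given members of a bubble (Janson, 1999).

\begin{rem}
Beyond the threshold, thinning a large complete network uniformly is a poor policy. If $b_{uw}=d/(N-1)$ for all $u\ne w$ and $N\to\infty$, then $|S_t|$ converges in law to a geometric variable with mean $e^L$. The loss per agent tends to $\log(1+\alpha e^L/(1-\alpha))$. In case (2) this is at least $\alpha n\log(1+n^{\tau-1})$, so its ratio to both $f(n)$ and $f^*(n)$ tends to infinity.
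\end{rem}

\section{Conclusion}\label{se conc}

For identical agents with logarithmic utility, the best way to preserve a given amount of contact can be found without approximating the SI dynamics. Under Assumption \ref{as}, and for an integer average degree, it is a partition into equal bubbles. For large bubbles and $\alpha\le1/n$, this remains true up to the time at which an outbreak crosses a bubble. After that time, efficiency in a large population requires unequal treatment.

Some questions are not settled here. For costs outside the intervals of Theorem \ref{th price}(1) we prove only approximate optimality. We do not treat the critical case $\tau=1$ or a high prevalence, and we have not sought a useful numerical value for $c_0$. It would also be of interest to know whether cliques remain optimal when agents recover.

\appendix
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}
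\renewcommand{\theequation}{A-\arabic{equation}}
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{le dual}]
For each ordered pair $(u,w)$, draw arrows from $u$ to $w$ at the times of an independent Poisson process of rate $b_{uw}$. Agent $i$ is infected at time $t$ if and only if a possibly empty chain of arrows with increasing times leads to $i$ from an initially infected agent. The set of agents that reach $i$ using arrows in $[t-s,t]$ evolves in $s$ as $S_s$. This gives the identity and the monotonicity. Jensen's inequality gives $y_i\le y_0\E_i|S_t|$, and $|S_s|$ grows at rate at most $\Delta|S_s|$.

By lack of memory, $S_t$ also has the law of the ball of radius $t$ around $i$ when links have independent exponential lengths with rates $b_{uw}$. Fix a link of weight $b$, and condition on the initial infections and on all other lengths. The event that this ball contains no initial infection is either impossible, or says that the length of the link exceeds some $T\in[0,t]$. So $1-x_i$ is a positive mixture of the functions $e^{-bT}$, and is log-convex in $b$.
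\end{proof}

We now prepare the proof of Theorem \ref{th main}. We first treat networks with no degree much above $d$, and then bound the cost of the links that must be removed to reach this case. Until the end of the proof of Theorem \ref{th price}, Assumption \ref{as} is in force and
\[
\sigma:=\alpha+2t,\qquad\varepsilon:=\sigma e^L,\qquad\Lambda:=1+L,\qquad\Delta:=d+1/t,\qquad r_k:=k(n-k).
\]
Thus $t\Delta=\Lambda$ and $\varepsilon\Lambda^4\le2c_0$. We write $\eta=\eta(B):=(B-dI)\one$ and define
\[
g_0(\mu):=\int_0^te^{du+\mu(t-u)}\,\mathrm du,\qquad
Q(B):=\one^\top e^{tB}\one-Ne^L-te^L\one^\top\eta.
\]
For a smooth function $g$, let $\hat g(\mu):=(g(\mu)-g(d))/(\mu-d)$, extended by continuity. Since $B$ is symmetric,
\begin{equation}\label{eq div}
\one^\top g(B)\eta=g(d)\one^\top\eta+\eta^\top\hat g(B)\eta.
\end{equation}
As $g_0(B)\eta=(e^{tB}-e^LI)\one$, this gives $Q(B)=\eta^\top\hat g_0(B)\eta$. With $x=t(\mu-d)$ one has $\hat g_0(\mu)=t^2e^L(e^x-1-x)/x^2\ge t^2e^L/(2+|x|)$. Hence
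\begin{equation}\label{eq Q}
Q(B)\ge\frac{t^2e^L\|\eta\|^2}{2+L+t\|B\|}.
\end{equation}

\begin{lem}\label{le aux}
Let $B$ have all degrees at most $\Delta$. There are real functions $h_k$, $k\ge0$, independent of $B$, and $\mathbb R^N$-valued functions $\bv_k$, $k\ge1$, on $[0,t]$ such that
\begin{align}
h_k'&=r_{k+1}h_{k+1}-r_kh_k,& h_k(0)&=(1-\alpha)^k,\label{eq h}\\
\bv_k'&=r_k(\bv_{k+1}-\bv_k)+(B-(k-1)I)\bv_{k+1}+h_k\eta,&\bv_k(0)&=0,\label{eq v}
\end{align}
and which have the following properties.
\begin{enumerate}
\item[(a)] $(1-\varepsilon)e^L\le h_0(t)\le e^L$, and $h_k(s)\ge(1+4\sigma e^{ds})^{-k}$ for $k\ge1$.
\item[(b)] For each $s$ there are vectors $F,\tilde F$ with $|\bv_k(s)|\le F$ and $|\bv_{k+1}(s)-\bv_k(s)|\le\tilde F$ for all $k$, and
\[
\|F\|\le Cte^{ds}\|\eta\|,\qquad\|\tilde F\|\le Ct\sigma e^{2ds}\|\eta\|.
\]
\item[(c)] $\bv_1(t)=g(B)\eta$ for a smooth function $g$ independent of $B$. On $[-\Delta,\Delta]$ it satisfies $|g-g_0|\le C\varepsilon te^L$ and $|g'-g_0'|\le C\varepsilon t^2e^L$.
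\end{enumerate}
\end{lem}

\begin{proof}
The rates $r_k$ are negative for $k>n$, so we build the solutions as moments of diffusions. With $z=1-x$, consider on $[0,1]$ the operators
\[
\mathcal A_1=xz^2\partial_x^2+(d\,xz+2z^2)\partial_x,\qquad
\mathcal A_2=xz^2\partial_x^2+((d-2)xz+z^2)\partial_x.
\]
Their coefficients are polynomial. The second-order coefficient is non-negative and vanishes at both ends, and the drift is non-negative at $0$ and zero at $1$. Each therefore generates a diffusion on $[0,1]$ (Ethier and Kurtz, 1986, Chapter 8, Theorem 2.1). Direct calculation gives, for real $\mu$,
\begin{align*}
(\mathcal A_1+d\,z)z^k&=r_{k+1}z^{k+1}-r_kz^k,\\
(\mathcal A_2+\mu z-d\,x)z^{k-1}&=r_k(z^k-z^{k-1})+(\mu-k+1)z^k.
\end{align*}
Under $\E^u$, let $X$ start at $\alpha$, follow $\mathcal A_1$ until time $u$, and follow $\mathcal A_2$ afterwards. Put $Z=1-X$ and
\begin{gather*}
h_k(s):=\E^s\Big[Z_s^k\exp\Big(d\int_0^sZ\Big)\Big],\qquad
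M_{u,s}(\mu):=Z_u\exp\Big(d\int_0^uZ+\int_u^s(\mu Z-d\,X)\Big),\\
\bv_k(s):=\int_0^s\E^u\big[Z_s^{k-1}M_{u,s}(B)\eta\big]\,\mathrm du.
\end{gather*}
The last integrand equals $h_k(s)\eta$ at $u=s$. It\^o's formula and the two identities above then give \eqref{eq h} and \eqref{eq v}. Both drifts are at most $d\,x+2$, so
\begin{equation}\label{eq X}
\E^uX_s\le\sigma e^{ds},\qquad d\int_0^s\E^uX\le\sigma e^{ds},\qquad\Delta\int_0^t\E^uX\le2\varepsilon.
\end{equation}

We have $h_k(s)=e^{ds}\E^s[Z_s^k\exp(-d\int_0^sX)]$. This gives the bounds on $h_0$. For $k\ge1$, Jensen's inequality gives
\[
h_k(s)\ge\Big(\E^s\big[Z_se^{-d\int_0^sX}\big]\Big)^k\ge(1-2\sigma e^{ds})^k,
\]
which proves (a).

For $|\mu|\le\Delta$, the exponent in $M_{u,s}(\mu)$ is at most $ds+1$. Since $\|B\|\le\Delta$, we get $\|M_{u,s}(B)\|\le e^{ds+1}$. Then (b) holds with
\[
F=\int_0^s\E^u|M_{u,s}(B)\eta|\,\mathrm du,\qquad
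\tilde F=\int_0^s\E^u\big[X_s|M_{u,s}(B)\eta|\big]\,\mathrm du.
\]

For (c), take $g(\mu):=\int_0^t\E^uM_{u,t}(\mu)\,\mathrm du$. Write $M=M_{u,t}(\mu)$ and $M_0=e^{du+\mu(t-u)}$. The two exponents are at most $L+1$ and differ by at most $2\Delta\int_0^tX$. Also $\partial_\mu M=M\int_u^tZ$. Therefore
\[
|M-M_0|\le e^{L+1}\Big(X_u+2\Delta\int_0^tX\Big),\qquad
|\partial_\mu(M-M_0)|\le t|M-M_0|+e^{L+1}\int_0^tX,
\]
and \eqref{eq X} concludes.
\end{proof}

For $w\in S$, let $\nu_w(S):=\sum_{u\in S\setminus\{w\}}(1-b_{uw})$, and let $\nu(S):=\sum_{w\in S}\nu_w(S)$. This is the weight missing from $S$. Define
\[
\mathcal V(B):=\sum_i\int_0^t\E_i\big[\nu(S_{t-s})\,h_{|S_{t-s}|}(s)\big]\,\mathrm ds\ge0,\qquad
\lambda:=\frac{\alpha g(d)}{1-\alpha h_0(t)}.
\]
By Lemma \ref{le aux}, $|\lambda/(\alpha te^L)-1|\le C\varepsilon$.

\begin{lem}\label{le bounded}
One has $f(n)=-\log(1-\alpha h_0(t))$. If all degrees of $B$ are at most $\Delta$, then
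\[
Y(B)\ge Nf(n)+\lambda\one^\top\eta+\alpha\Big(Q(B)+\tfrac12\mathcal V(B)-C\varepsilon t^2e^L\|\eta\|^2\Big).
\]
Moreover, $|f(n\pm1)-f(n)\mp\lambda|\le C\alpha t^2e^L$.
\end{lem}

\begin{proof}
\emph{A test function.} Throughout, $k=|S|$. Let $H_k:=\sum_{j<k}h_j$, so that $H_k'=r_kh_k$, and put
\[
\Phi_s(S):=H_k(s)+\bv_k(s)[S].
\]
Then $\alpha\Phi_0(S)=1-(1-\alpha)^k$. For every vector $\xi$,
\[
\sum_{u\in S,\,w\notin S}b_{uw}\xi_w=\big((B-(k-1)I)\xi\big)[S]+\sum_{w\in S}\nu_w(S)\xi_w.
\]
In particular, the chain leaves $S$ at rate $r_k+\eta[S]+\nu(S)$. Let $\mathcal L$ be its generator and $R_s:=\mathcal L\Phi_s-\partial_s\Phi_s$. By \eqref{eq v},
\begin{equation}\label{eq R}
R_s(S)=\eta[S]\,(\bv_{k+1}-\bv_k)[S]+\sum_{w\in S}\nu_w(S)\Big(h_k+(\bv_{k+1})_w+(\bv_{k+1}-\bv_k)[S]\Big).
\end{equation}
Dynkin's formula and Lemma \ref{le dual} give
\begin{equation}\label{eq dyn}
\frac{x_i(B)}{\alpha}=h_0(t)+(g(B)\eta)_i+\int_0^t\E_iR_s(S_{t-s})\,\mathrm ds.
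\end{equation}
In a clique of size $n$, both $\eta$ and $\nu$ vanish. The infection probability there is thus $x^*:=\alpha h_0(t)$, which is the first claim.

\emph{A moment bound.} Fix $s$, and write $S=S_{t-s}$ and $\vartheta=4\sigma e^{ds}$. We claim that for $1\le j\le4$ and every vector $\xi$,
\begin{equation}\label{eq mom}
\sum_i\E_i\big[k^{j-1}(1+\vartheta)^k\,\xi^2[S]\big]\le Ce^{jd(t-s)}\|\xi\|^2.
\end{equation}
Dominate the chain by a branching random walk. A particle at $u$ gives birth at rate $\Delta$, and places its child at $w\ne u$ with probability $b_{uw}/\Delta$ and at $u$ otherwise. The law of the family tree does not depend on the positions, and the displacement kernel is doubly stochastic. Given the tree, the probabilities that a given particle lies at a given site therefore sum to one over the starting points $i$.

The left side of \eqref{eq mom} is thus at most $\|\xi\|^2\E[K^j(1+\vartheta)^K]$, where $K$ is the number of particles. This variable is geometric with mean $m=e^{\Delta(t-s)}\le e^{d(t-s)+1}$. Since $\vartheta m\le4e\varepsilon\le1/2$, the expectation is at most $Cm^j$, as claimed.

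\emph{The remainder.} The first term of \eqref{eq R} is at most $(k\eta^2[S])^{1/2}(k\tilde F^2[S])^{1/2}$ in absolute value. By the Cauchy--Schwarz inequality and \eqref{eq mom}, its total under $\sum_i\E_i$ is at most
\begin{equation}\label{eq first}
Ce^{2d(t-s)}\|\eta\|\,\|\tilde F\|\le C\varepsilon te^L\|\eta\|^2.
\end{equation}
For the second term, use $h-x\ge h/2-x^2/(2h)$ with $h=h_k$ and $x=F_w+\tilde F[S]$. As $\nu_w(S)\le k$, Lemma \ref{le aux}(a) shows that this term is at least
\[
\tfrac12\nu(S)h_k-(1+\vartheta)^k\big(kF^2[S]+k^3\tilde F^2[S]\big).
\]
By \eqref{eq mom}, the total of the subtracted quantity is at most
\[
C(t^2e^{2L}+t^2\sigma^2e^{4L})\|\eta\|^2\le C\varepsilon te^L\|\eta\|^2.
\]

Now sum \eqref{eq dyn} over $i$ and apply \eqref{eq div}. Since $|\hat g-\hat g_0|\le C\varepsilon t^2e^L$ on the spectrum of $B$,
\[
\sum_i\frac{x_i(B)-x^*}{\alpha}\ge g(d)\one^\top\eta+Q(B)+\tfrac12\mathcal V(B)-C\varepsilon t^2e^L\|\eta\|^2.
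\]
By convexity, $y_i\ge f(n)+(x_i-x^*)/(1-x^*)$. As $x^*\le\varepsilon$, the second claim follows.

Finally, in a clique of size $n\pm1$ one has $\nu=0$ and $\eta=\pm\one$. By \eqref{eq dyn} and \eqref{eq first}, its infection probability is $x^*\pm\alpha g(d\pm1)+O(\alpha\varepsilon t^2e^L)$. Since $|g'|\le Ct^2e^L$ and $(\alpha te^L)^2\le\alpha t^2e^L$, Taylor's formula gives the last claim.
\end{proof}

We next attach two smaller networks $B''\le B'\le B$ to an arbitrary network $B$. Put
\[
\ell:=\lceil K_0\Lambda\rceil,\qquad W:=4(\ell+1)e^L,\qquad P(\mu):=\sum_{j=0}^{\ell}\frac{(t\mu)^j}{j!}.
\]
Here $K_0\ge10$ is a large absolute constant. It is chosen before $c_0$, so we may take $\varepsilon\ell^4$ as small as we wish. Until the end of the proof of Theorem \ref{th main}, the constants $C$ do not depend on $K_0$.

For $\theta\in[0,1]^N$, let $B^\theta:=(\theta_u\theta_wb_{uw})$. By Brouwer's theorem, the map $\theta\mapsto\theta+W\one-P(B^\theta)\one$, followed by projection on $[0,1]^N$, has a fixed point $\theta$. No coordinate of it is zero, since an isolated vertex $u$ has $(P(B^\theta)\one)_u=1<W$. Hence $B':=B^\theta$ satisfies
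\begin{equation}\label{eq W}
(P(B')\one)_u\le W\quad\text{for all $u$, with equality if $\theta_u<1$.}
\end{equation}
Then set $b''_{uw}:=\chi_u\chi_wb'_{uw}$, where $\chi_u:=\Delta/\max(\Delta,d_u(B'))$. All degrees of $B''$ are at most $\Delta$. We write
\[
m_1:=\vol(B)-\vol(B'),\qquad m_2:=\vol(B')-\vol(B''),\qquad G:=\one^\top\big(P(B')-P(B'')\big)\one.
\]

\begin{lem}\label{le restore}
One has $Y(B)-Y(B'')\ge\alpha(1-C\varepsilon\ell^3)(G+2te^Lm_1)$.
\end{lem}

\begin{proof}
Split the arrows from $u$ to $w$ into types 1, 2 and 3, with rates $b''_{uw}$, $b'_{uw}-b''_{uw}$ and $b_{uw}-b'_{uw}$. Represent initial infections by \emph{seeds}, which form a Poisson process of intensity $y_0$ on $\mathcal N\times[0,1]$. An agent is initially infected when it carries a seed. Let $\omega$ be the Poisson process of all seeds and all arrows up to time $t$.

Fix $i$. A \emph{route} consists of a seed and a possibly empty chain of arrows from its site to $i$, with increasing times and distinct vertices. A route is \emph{old} if all its arrows have type 1. It is \emph{new} if one of the following holds:
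\begin{enumerate}
\item[(i)] it has at most $\ell$ arrows, all of types 1 and 2, and at least one has type 2;
\item[(ii)] its last arrow has type 3 and leaves a vertex $u$ with $\theta_u<1$, and this arrow is preceded by at most $\ell$ arrows, all of types 1 and 2.
\end{enumerate}
Let $N_0$ and $N_1$ count the old and new routes in $\omega$, and let $\mu_i:=\E N_1$.

\emph{Overlaps are unlikely.} Fix a possible new route $\pi$. It has at most $\ell+2$ vertices. Let $O_\pi$ be the event that $\omega\cup\pi$ contains an old or new route $\pi'\ne\pi$ that shares the seed or an arrow with $\pi$. This event is increasing in $\omega$.

Call a chain \emph{light} if it has only arrows of type 1, or if it has at most $\ell$ arrows, all of types 1 and 2. By \eqref{eq W}, the expected number of light chains in $\omega$ that start at a given vertex is at most $e^\Lambda+W\le2W$. The same holds for chains that end at a given vertex.

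If the seed of $\pi'$ lies in $\omega$, the part of $\pi'$ before its first shared arrow is a seed followed by a light chain ending on $\pi$. This has probability at most $2W(\ell+2)y_0$. If the seed is shared, then $\pi'$ must use an arrow of $\omega$. A maximal run of such arrows joins two vertices of $\pi$, and consists of a light chain followed by one arrow with a prescribed end. This has probability at most $2W(\ell+2)^2t$. Hence $\P(O_\pi)\le C\varepsilon\ell^3$.

\emph{Interpolation.} Let $\phi(q):=\E[1_{\{N_0=0\}}(1-q)^{N_1}]$. Then $\phi(0)=1-x_i(B'')$ and $\phi(1)\ge1-x_i(B)$. We use two standard facts about Poisson processes (Last and Penrose, 2017, Theorems 4.4 and 20.4). By the Mecke formula, the expectation of a sum over new routes $\pi\subseteq\omega$ is the integral, against their intensity measure $\mathfrak m$, of the expectation with $\pi$ added to $\omega$. By the Harris--FKG inequality, bounded decreasing functions of $\omega$ are non-negatively correlated. Outside $O_\pi$, adding $\pi$ leaves $N_0$ unchanged and raises $N_1$ by one. So for $0<q<1$,
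\[
-\phi'(q)\ge\int\E\big[1_{\{N_0=0\}}(1-q)^{N_1}1_{O_\pi^c}\big]\,\mathfrak m(\mathrm d\pi)\ge\phi(q)(1-C\varepsilon\ell^3)\mu_i.
\]
Integrating, we obtain
\begin{equation}\label{eq jan}
y_i(B)-y_i(B'')\ge(1-C\varepsilon\ell^3)\mu_i.
\end{equation}

\emph{Counting new routes.} Define the \emph{mass} of a walk with $j$ typed steps as $t^j/j!$ times the product of their rates. Then $\mu_i/y_0$ is the total mass of the self-avoiding walks of forms (i) and (ii) that end at $i$. The mass of a walk assembled from two pieces is at most the product of their masses. Since weights are at most one, $(B'^{\,j})_{uw}\le(B'^{\,j-1}\one)_u$ for $j\ge1$. By \eqref{eq W}, for all $u,w$, equal or not,
\begin{equation}\label{eq point}
\sum_{j=1}^{\ell}\frac{t^j}{j!}(B'^{\,j})_{uw}\le tW.
\end{equation}

The walks of form (i), with any end and with self-intersections allowed, have total mass $G$. One that intersects itself is obtained by inserting a closed walk at one of at most $\ell+1$ positions of a shorter walk. If the shorter walk has a step of type 2, \eqref{eq point} bounds the resulting mass by $(\ell+1)tWG$.

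Otherwise the closed walk has a step of type 2. It has length $j\ge2$, and keeps such a step after deletion of either its first or its last step. Closed walks of this kind therefore have total mass at most $tG$, because $2t^j/j!\le t\cdot t^{j-1}/(j-1)!$. The walks of type 1 with a marked visit to a given vertex have mass at most $\sum_j(j+1)\Lambda^j/j!=(1+\Lambda)e^\Lambda\le W$. This case thus contributes at most $tWG$. The self-avoiding walks of form (i) consequently have mass at least $(1-(\ell+2)tW)G$.

For form (ii), fix $u\ne i$ with $\theta_u<1$. The walks in $B'$ of length at most $\ell$ that end at $u$ have mass exactly $W$. By \eqref{eq W} and \eqref{eq point}, those that intersect themselves have mass at most $(\ell+1)tW^2$, and those that visit $i$ have mass at most $tW^2$. Appending the last step multiplies the mass by at least $(b_{ui}-b'_{ui})t/(\ell+1)$. Every link reduced in $B'$ has an end with $\theta_u<1$, so the sum of $b_{ui}-b'_{ui}$ over these ordered pairs is at least $m_1/2$. As $W/(\ell+1)=4e^L$, we conclude that
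\[
\sum_i\mu_i\ge y_0\big(1-(\ell+2)tW\big)(G+2te^Lm_1).
\]
Since $y_0\ge\alpha$ and $tW\le C\varepsilon\ell$, the lemma follows from \eqref{eq jan}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th main}]
Write $\eta'=\eta(B')$, $\eta''=\eta(B'')$ and $J:=t^2e^L\|\eta'\|^2$.

By \eqref{eq W} and the Perron--Frobenius theorem, $P(\|B'\|)\le W$. Markov's inequality for a Poisson variable gives $P(\ell/(10t))\ge0.9\,e^{\ell/10}$, which exceeds $W$ when $K_0$ is large. So $t\|B''\|\le t\|B'\|\le\ell/10$. As $L\le\ell/10$ too, \eqref{eq Q} yields
\begin{equation}\label{eq QJ}
Q(B')\ge J/\ell.
\end{equation}
Since $x-1/t\le tx^2/4$ for all real $x$,
\begin{equation}\label{eq m2}
m_2\le2\sum_u(\eta'_u-1/t)_+\le\frac t2\|\eta'\|^2,\qquad\text{that is,}\qquad te^Lm_2\le J/2.
\end{equation}
We also have $\eta''\le\eta'$ and $|\eta''_u|\le\Delta$, so $(\eta''_u)^2\le(\eta'_u)^2+2\Delta(\eta'_u-\eta''_u)$. Summing and using \eqref{eq m2}, we get
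\begin{equation}\label{eq eta}
\|\eta''\|^2\le2\Lambda\|\eta'\|^2.
\end{equation}

Let $T(\mu):=e^{t\mu}-P(\mu)$. For $K_0$ large,
\[
\sum_{j\ge\ell-1}\frac{(\ell/10)^j}{j!}\le10^{1-\ell}e^\ell\le e^{-\ell}.
\]
Thus $|T'(\mu)|\le te^{-\ell}$ and $|T''(\mu)|\le t^2e^{-\ell}$ whenever $t|\mu|\le\ell/10$. Taylor's formula at $d$ and the spectral theorem give
\[
\big|\one^\top(T(B')-T(B''))\one\big|\le te^{-\ell}m_2+t^2e^{-\ell}\big(\|\eta'\|^2+\|\eta''\|^2\big)\le C\Lambda e^{-\ell}J.
\]
By the definition of $Q$, it follows that
\begin{equation}\label{eq G}
G\ge Q(B')-Q(B'')+te^Lm_2-C\Lambda e^{-\ell}J.
\end{equation}

Apply Lemma \ref{le bounded} to $B''$ and add the inequality of Lemma \ref{le restore}. Write $\kappa=C\varepsilon\ell^3$, and note that $\one^\top\eta=\one^\top\eta''+m_1+m_2$. Using \eqref{eq eta}, we find
\begin{align*}
\frac{Y(B)-Nf(n)-\lambda\one^\top\eta}{\alpha}
&\ge Q(B'')+\tfrac12\mathcal V(B'')-C\varepsilon\Lambda J\\
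&\qquad+(1-\kappa)(G+2te^Lm_1)-(1+C\varepsilon)te^L(m_1+m_2)\\
&\ge(1-\kappa)Q(B')-C(\kappa+\Lambda e^{-\ell})J+\tfrac12te^Lm_1+\tfrac12\mathcal V(B'').
\end{align*}
The second step uses \eqref{eq G}, \eqref{eq m2} and $Q(B'')\ge0$. Choose $K_0$ so large that $C\Lambda e^{-\ell}\le1/(8\ell)$, and then $c_0$ so small that $C\kappa\le1/(8\ell)$ and $\kappa\le1/4$. By \eqref{eq QJ},
\begin{equation}\label{eq final}
Y(B)-Nf(n)-\lambda\one^\top\eta\ge\frac\alpha2\Big(\frac J\ell+te^Lm_1+\mathcal V(B'')\Big).
\end{equation}
Distinguishing whether $\eta_u-\eta'_u$ exceeds $|\eta'_u|$ shows that
\[
\min(\eta_u^2,|\eta_u|/t)\le4(\eta'_u)^2+2(\eta_u-\eta'_u)/t.
\]
Hence $t^2e^L\sum_u\min(\eta_u^2,|\eta_u|/t)\le4J+2te^Lm_1$, and \eqref{eq main} holds with $c=1/(8(K_0+1))$.

Suppose finally that $\one^\top\eta\ge0$ and $Y(B)=Nf(n)$. Then \eqref{eq final} and \eqref{eq m2} force $J=m_1=m_2=0$. So $B=B''$ is $d$-regular and $\mathcal V(B)=0$. At every positive time, the chain fills the component of its starting point with positive probability, and all $h_k$ are positive. Thus $\nu$ vanishes on every component. Each component is therefore a clique with unit weights, and its size is $d+1=n$.
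\end{proof}

\begin{proof}[Proof of Theorem \ref{th price}]
Put $\mathcal E(B):=Y(B)-p\vol(B)-N(f(n)-pd)$, which vanishes on $n$-bubble networks. By \eqref{eq main},
\begin{equation}\label{eq E}
\mathcal E(B)\ge\sum_u\Big(\gamma\min(\eta_u^2,|\eta_u|/t)-|p-\lambda|\,|\eta_u|\Big).
\end{equation}

(1) Suppose first that all weights are $0$ or $1$. Then $\eta_u$ is an integer and, as $t\le1$, the minimum in \eqref{eq E} is at least $|\eta_u|$. So $\mathcal E(B)\ge0$. Equality forces $\eta=0$, and then $B$ is an $n$-bubble network by Theorem \ref{th main}.

For general $B$, round the weights independently to $0$ or $1$, preserving their means, and call the result $\tilde B$. Lemma \ref{le dual}, applied one link at a time, gives $\mathcal E(B)\ge\E\,\mathcal E(\tilde B)\ge0$. If some weight is fractional, two possible values of $\tilde B$ differ in a single link. They cannot both be $d$-regular, so $\mathcal E(B)>0$.

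(2) The last claim of Lemma \ref{le bounded} gives $|p-\lambda|\le C\alpha t^2e^L=\Omega\gamma$, where $\Omega=C\Lambda/c$. For $c_0$ small we have $\Omega\le1/t$. Each term of \eqref{eq E} is then at least $-\gamma\Omega^2/4$, so $\mathcal E(B)\ge-C\Lambda\alpha t^2e^LN$. The result follows from $f(n)\ge\alpha h_0(t)\ge(1-\varepsilon)\alpha e^L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th univ}]
Let $\psi(r):=r$ for $0<r\le1$ and $\psi(r):=2-1/r$ for $r\ge1$. Then $\psi(r)+\psi(1/r)=2$. Let also $\varphi(x):=x/(2(1+x))$, which is increasing. We first check that
\begin{equation}\label{eq psi}
\varphi(x)\psi(r)\le1-(1+xr)^{-1/2}\qquad\text{for all }x,r>0.
\end{equation}
With $v=\sqrt{1+xr}$, this reads $\psi(r)v(v+1)\le2r(1+x)$. For $r\le1$ it follows from $v(v+1)\le2v^2\le2(1+x)$. For $r\ge1$ it is equivalent to $2(v+1)\le2r+v(v+1)/r$, and the right side is at least $2\sqrt{2v(v+1)}\ge2(v+1)$.

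Let $\Theta$ solve the Lipschitz system
\[
\Theta_u'=\sum_wb_{uw}\,\psi(e^{\Theta_w-\Theta_u}),\qquad\Theta_u(0)=0.
\]
By symmetry, $\sum_u\Theta_u(t)=t\vol(B)$. Fix $q>0$, start the chain at $\{i\}$, and put
\[
q_u(s):=q\exp\Big(\Theta_u(t-s)+\int_0^s(|S_{s'}|-1)\,\mathrm ds'\Big),\qquad
U_s:=\prod_{u\in S_s}(1+q_u(s))^{-1/2}.
\]
Write $\varphi_u=\varphi(q_u)$, $\psi_{uw}=\psi(q_w/q_u)$ and $k=|S|$. In state $S$, the drift of $U$ divided by $U$ equals
\[
\sum_{u\in S}\varphi_u\Big(\sum_wb_{uw}\psi_{uw}-(k-1)\Big)-\sum_{u\in S,\,w\notin S}b_{uw}\big(1-(1+q_w)^{-1/2}\big).
\]
By \eqref{eq psi} and $b_{uw}\le1$, this is at most
\[
\sum_{u,w\in S,\,u\ne w}\varphi_u(\psi_{uw}-1)=\sum_{\{u,w\}\subseteq S}(\varphi_u-\varphi_w)(\psi_{uw}-1).
\]
Each term of the last sum is non-positive, since $q_u\ge q_w$ implies both $\varphi_u\ge\varphi_w$ and $\psi_{uw}\le1$. So $U$ is a bounded supermartingale.

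Let $V:=|S_t|e^{t|S_t|}$. Then $U_t\ge e^{-qV/2}$. If $\xi$ is a standard Gaussian variable, we obtain
\[
\E_ie^{-qV/2}\le U_0=\big(1+qe^{\Theta_i(t)}\big)^{-1/2}=\E\exp\big(-qe^{\Theta_i(t)}\xi^2/2\big).
\]
Put $\zeta:=y_0/(t+1/M)\le1/4$ and integrate against $q^{\zeta-1}\,\mathrm dq$. Since $\E|\xi|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$, Jensen's inequality gives
\[
\E_iV^{-\zeta}\le e^{-\zeta\Theta_i(t)}\,\E|\xi|^{-2\zeta}\le e^{-\zeta\Theta_i(t)}2^{4\zeta}\le e^{\zeta(3-\Theta_i(t))}.
\]
Finally, $\log k\le\log M-1+k/M$ implies $y_0|S_t|\ge\zeta(\log V-\log M+1)$. By Lemma \ref{le dual},
\[
y_i(B)=-\log\E_ie^{-y_0|S_t|}\ge\zeta\big(\Theta_i(t)-\log M-2\big).
\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th phase}]
Here $e^L=n^\tau$ and $y_0\sim\alpha$. If $\tau<1$, the left side of Assumption \ref{as} tends to zero. Part (1) then follows from Theorem \ref{th main}, Lemma \ref{le bounded} and Lemma \ref{le aux}(a).

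Let $\tau>1$. For large $n$ we have $y_0\le t/4$, and Theorem \ref{th univ} with $M=n$ gives $f^*(n)\ge(1-1/\tau-o(1))\alpha n$.

For the upper bound, let $m:=\lfloor(\log n-\log\log n)/t\rfloor\sim n/\tau$. Lemma \ref{le dual} gives $f(m)\le y_0n/\log n$. Take one clique of size $M>n$ and $\lfloor M(M-n)/(m(n-m))\rfloor$ cliques of size $m$. The average degree is at least $n-1$. As $M\to\infty$ with $n$ fixed, $N\sim M^2/(n-m)$, so that $M/N\to0$. The total loss is at most $y_0M^2+Nf(m)$. Hence
\[
f^*(n)\le y_0(n-m)+f(m)=(1-1/\tau+o(1))\alpha n.
\]

It remains to evaluate $f(n)$, which is at most $y_0n$. In a bubble, the time at which $|S_s|$ reaches $k^*:=\lceil n-n/\log n\rceil$ is a sum of independent exponential variables with rates $k(n-k)$, $1\le k<k^*$. Its mean is $(1+o(1))\log n/n$ and its variance is $O(n^{-2})$. By Chebyshev's inequality, $\P(|S_t|<k^*)\to0$. Therefore
\[
\E e^{-y_0|S_t|}\le e^{-y_0k^*}\Big(1+o(1)\big(e^{y_0k^*}-1\big)\Big).
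\]
Since $y_0n$ is bounded, this gives $f(n)\ge(1-o(1))y_0n$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Ali, S. N. and Miller, D. A. (2013). Enforcing cooperation in networked societies. Working paper.
\item Babay, A., Dinitz, M., Srinivasan, A., Tsepenekas, L., and Vullikanti, A. (2022). Controlling epidemic spread using probabilistic diffusion models on networks. arXiv:2202.08296.
\item Blakley, G. R. and Roy, P. (1965). A H\"older type inequality for symmetric matrices with nonnegative entries. \emph{Proceedings of the American Mathematical Society}, 16.
\item Block, P. et al.\ (2020). Social network-based distancing strategies to flatten the COVID-19 curve in a post-lockdown world. \emph{Nature Human Behaviour}, 4.
\item Blume, L., Easley, D., Kleinberg, J., Kleinberg, R., and Tardos, \'E. (2013). Network formation in the presence of contagious risk. \emph{ACM Transactions on Economics and Computation}, 1.
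\item Bouveret, G. and Mandel, A. (2020). Prophylaxis of epidemic spreading with transient dynamics. arXiv:2007.07580.
\item Britton, T. and Trapman, P. (2012). Maximizing the size of the giant. \emph{Journal of Applied Probability}, 49.
\item Cabrales, A., Gottardi, P., and Vega-Redondo, F. (2017). Risk sharing and contagion in networks. \emph{Review of Financial Studies}, 30.
\item Erol, S. and Vohra, R. (2022). Network formation and systemic risk. \emph{European Economic Review}, 148.
\item Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.
\item Fibich, G. and Levin, T. (2023). Universal bounds for spreading on networks. arXiv:2312.05450.
\item Garey, M. R. and Johnson, D. S. (1979). \emph{Computers and Intractability}. Freeman.
\item Harris, T. E. (1978). Additive set-valued Markov processes and graphical methods. \emph{Annals of Probability}, 6.
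\item Janson, S. (1990). Poisson approximation for large deviations. \emph{Random Structures \& Algorithms}, 1.
\item Janson, S. (1999). One, two and three times $\log n/n$ for paths in a complete graph with random weights. \emph{Combinatorics, Probability and Computing}, 8.
\item Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.
\item Lee, C.-H., Tenneti, S., and Eun, D. Y. (2019). Transient dynamics of epidemic spreading and its mitigation on large networks. \emph{Proceedings of ACM MobiHoc}.
\item Pan, L., Wang, W., Tian, L., and Lai, Y.-C. (2021). Optimal networks for dynamical spreading. arXiv:2101.01916.
\item Stegehuis, C. and Peron, T. (2021). Network processes on clique-networks with high average degree: the limited effect of higher-order structure. arXiv:2104.14776.
\item Valdez, L. D. and Peressutti, J. H. (2026). Household bubbling strategies for epidemic control and social connectivity. arXiv:2603.14711.
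\item Van Mieghem, P., Omic, J., and Kooij, R. (2009). Virus spread in networks. \emph{IEEE/ACM Transactions on Networking}, 17.
\end{list}}

\end{document}
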